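# The Exact Complexity of Decoding in Fertility-Based Translation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Udupa and Maji (2006) proved that exact decoding is #P-hard for IBM Models 3–5, and asked which restricted fertility models allow polynomial-time computation. We determine the complexity of exact decoding for each of these models and every fixed fertility law. With one exception, deciding whether some translation reaches a given score is $\mathbf{NP}^{\mathbf{PP}}$-complete, and finding a best translation is $\mathbf{FP}^{\mathbf{NP}^{\mathbf{PP}}}$-complete, even under a uniform language model. The exception is Model 3 with Poisson fertilities, where the two problems are $\mathbf{NP}$-complete and $\mathbf{FP}^{\mathbf{NP}}$-complete. In that case sentence probabilities and EM counts can be computed in polynomial time. In every other case they are #P-hard.

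## 1 Introduction

A statistical translation system receives a French sentence $\mathbf f=f_1\dots f_m$ and looks for an English sentence $\mathbf e=e_1\dots e_l$ that maximizes

$$P(\mathbf e)P(\mathbf f|\mathbf e)=P(\mathbf e)\sum_{\mathbf a}P(\mathbf f,\mathbf a|\mathbf e).\tag{1}$$

The sum ranges over *alignments* $\mathbf a:\{1,\dots,m\}\to\{0,\dots,l\}$, where $0$ denotes the null word. The number $\phi_i$ of positions sent to $i$ is the *fertility* of $e_i$. IBM Models 3–5 (Brown et al., 1993) give each English word a distribution over its fertility. Three tasks involve the sum over alignments:

- **Conditional Probability:** evaluate $P(\mathbf f|\mathbf e)$.
- **Expectation Evaluation:** compute the posterior counts used in EM training.
- **Exact Decoding:** maximize (1).

Knight (1999) showed that decoding is NP-hard with a bigram language model. Udupa and Maji (2006) showed that all three tasks are #P-hard for Models 3–5. Their decoding reduction uses unnormalized tables, gives every word fertility one, and lets the language model admit just two sentences. Such instances can be solved with a #P oracle, so the cost of searching among exponentially many sentences remained undetermined. They also asked which fertility distributions permit polynomial-time computation.

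The same paper proved that Viterbi alignment and relaxed decoding are NP-hard, and Fleming et al. (2015) studied restrictions and approximations of these two problems. Their threshold versions lie in NP, and we do not consider them further. On the positive side, Della Pietra et al. (1997) observed, for a closely related model, that Poisson fertilities make the sum over alignments factorize.

We fix a model and a fertility law shared by all English words, and prove the following.

1. Except for Model 3 with a Poisson law, **Exact Decoding** is $\mathbf{NP}^{\mathbf{PP}}$-complete as a threshold problem and $\mathbf{FP}^{\mathbf{NP}^{\mathbf{PP}}}$-complete as a search problem.
2. In the exceptional case, these problems are $\mathbf{NP}$-complete and $\mathbf{FP}^{\mathbf{NP}}$-complete.
3. **Conditional Probability** and **Expectation Evaluation** take polynomial time in the exceptional case and are #P-hard in all others.

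The first result raises the lower bound of Udupa and Maji and matches it with an upper bound. All our lower bounds use a uniform language model and normalized lexicon and distortion tables.

Maximizing a marginal probability is known to be $\mathbf{NP}^{\mathbf{PP}}$-complete for Bayesian networks (Park and Darwiche, 2004), which can simulate circuits directly. That route is closed here. When all fertilities equal one, $P(\mathbf f|\mathbf e)$ is essentially a non-negative permanent, and one can test in polynomial time whether it vanishes. Circuits are encoded in permanents with negative weights, which are then removed by modular arithmetic (Valiant, 1979), by interpolation, or by subtracting two instances (Curticapean, 2016). These operations do not preserve maximizers. We instead construct a signed perturbation of a symmetric non-negative instance, and arrange that its effect on the score is exactly proportional to the number of satisfying assignments of a circuit.

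Section 2 defines the problems and Section 3 contains the proofs. Section 4 discusses consequences, and Section 5 concludes.

## 2 Problem Definition

Completeness of decision problems refers to polynomial-time many-one reductions, and #P-hardness to Turing reductions. A search problem is $\mathbf{FP}^{\mathcal C}$*-hard* if every function in $\mathbf{FP}^{\mathcal C}$ can be computed in polynomial time by building one instance and post-processing an arbitrary solution of it (cf. Krentel, 1988). It is *complete* if, in addition, a solution can be found in $\mathbf{FP}^{\mathcal C}$.

### 2.1 The Models

All three models have the form

$$P(\mathbf f,\mathbf a|\mathbf e)=\mathtt n_0(\phi_0)\prod_{i=1}^l\mathtt n(\phi_i|e_i)\prod_{j=1}^m\mathtt t(f_j|e_{a_j})\cdot\mathrm{Dist}(\mathbf a).$$

Here $\mathtt n_0(k)=\binom{m-k}{k}(1-\nu)^{m-2k}\nu^k$ for $2k\le m$, and $\mathtt n_0(k)=0$ otherwise. Setting the parameter $\nu$ to $0$ disables the null word.

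In **Model 3**, $\mathrm{Dist}(\mathbf a)=\prod_{i\ge1}\phi_i!\prod_{j:a_j\ne0}\mathtt d(j|a_j,m,l)$.

In Models 4 and 5, the English words are visited from left to right, and each places its French words from left to right. Its first French word contributes a factor from a table $\mathtt d_1$, and each later one a factor from a table $\mathtt d_{>1}$.

In **Model 4**, these tables are distributions on displacements. The displacements that occur lie in $[-m,m]$ for $\mathtt d_1$ and in $[1,m]$ for $\mathtt d_{>1}$.

In **Model 5**, a vacant position is *admissible* if it lies to the right of the positions already taken by the current English word, and leaves enough vacancies on its right for that word's remaining French words. If there are $v_{\max}$ admissible positions, the tables are distributions on the rank $v\in\{1,\dots,v_{\max}\}$ of the chosen one. They may depend on $v_{\max}$ and on the class of the French word being placed.

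Our reductions ignore the other conditioning variables of Brown et al. (1993). Our upper bounds allow them.

### 2.2 Fertility Laws

A *fertility law* is a sequence of non-negative rationals $\mathtt n(0),\mathtt n(1),\dots$, computable in time polynomial in $\phi$, with $\sum_\phi\mathtt n(\phi)\le1$ and $\mathtt n(\phi)>0$ for some $\phi\ge1$. It is *Poisson* if $\mathtt n(\phi)=c\lambda^\phi/\phi!$ for constants $c,\lambda>0$.

We allow total mass below one to accommodate irrational normalizing constants. Rescaling a law multiplies $P(\mathbf f|\mathbf e)$ by a factor that depends only on $l$.

### 2.3 The Translation Tasks

Fix $k\in\{3,4,5\}$ and a law $\mathtt n$, and put $\mathtt n(\phi|e)=\mathtt n(\phi)$ for every word $e$. The vocabularies and the remaining parameters of Model $k$ are part of the input, with rationals written in binary.

- PROBABILITY-$k$: given $(\mathbf f,\mathbf e)$, compute $P(\mathbf f|\mathbf e)$.
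- COUNT-$k$: given $(\mathbf f,\mathbf e)$ with $P(\mathbf f|\mathbf e)>0$, compute the expected number of uses of each parameter under the posterior $P(\mathbf a|\mathbf f,\mathbf e)$.
- E-DECODING-$k$: given $\mathbf f$, a language model and a length bound in unary, find a sentence within the bound that maximizes (1).
- T-DECODING-$k$: given also a rational $\theta$, decide whether this maximum is at least $\theta$.

The language model is either an explicit $n$-gram table or the uniform distribution on sentences within the length bound.

### 2.4 VERTEXCOVER

Given a graph with positive integer vertex weights in binary, find a vertex cover of minimum weight. The threshold version is NP-hard, and the search version is $\mathbf{FP}^{\mathbf{NP}}$-hard. Indeed, weighted maximum satisfiability is $\mathbf{FP}^{\mathbf{NP}}$-hard (Krentel, 1988). The standard reduction to independent set preserves the optimum when each literal occurrence receives the weight of its clause, and covers are complements of independent sets.

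### 2.5 MAXCOUNT

For a Boolean circuit $C(y,y')$ with $y\in\{0,1\}^p$ and $p\ge1$, let $N(y)=|\{y':C(y,y')=1\}|$. MAXCOUNT asks for a $y$ that maximizes $N(y)$. The following lemma combines standard arguments of Wagner (1986), Torán (1991) and Krentel (1988).

**Lemma 1.** *MAXCOUNT is $\mathbf{FP}^{\mathbf{NP}^{\mathbf{PP}}}$-hard, and deciding whether $\max_yN(y)\ge\theta$ is $\mathbf{NP}^{\mathbf{PP}}$-hard.*

**Proof.** Differences of #P functions, called GapP functions, are closed under subtraction and under polynomial-length sums and products (Fenner et al., 1994).

Let $O\in\mathbf{NP}^{\mathbf{PP}}$. For an input $q$, let a string $\zeta$ list the nondeterministic choices of the machine for $O$, together with a claimed exact count for each PP query. Let $\Gamma(q,\zeta)$ be the sum of the squared errors of these claims, plus $1$ if the run described by $\zeta$ rejects. Then $\Gamma$ is a non-negative GapP function, and $q\in O$ exactly when $\Gamma(q,\zeta)=0$ for some $\zeta$.

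Consider a polynomial-time computation that makes $k$ adaptive queries to $O$. For $y=(b_1,\dots,b_k,\zeta_1,\dots,\zeta_k)$, let $q_i$ be the query that follows the answers $b_1,\dots,b_{i-1}$, and put

$$\Phi(y)=\sum_i2^{k-i}b_i-2^k\sum_ib_i\Gamma(q_i,\zeta_i).$$

If the second sum is nonzero, then $\Phi(y)<0$. Otherwise every claimed "yes" is correct, so the first wrong answer, if there is one, is a $0$ in place of a $1$. The correct answers, with suitable $\zeta_i$, make the second sum zero. Hence every maximizer of $\Phi$ contains the correct answers.

Adding a suitable power of two, independent of $y$, turns $\Phi$ into a #P function, and hence into $N(y)$ for a circuit computable in polynomial time. The case $k=1$ gives the threshold statement. ∎

## 3 Main Results

We first give the upper bounds and settle the Poisson case. We then encode circuits with signed weights (Section 3.2), remove the signs (Section 3.3), and apply the construction to the three models. Every reduction takes $\nu=0$ and the uniform language model.

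The reductions describe an English word by a vector $w\in\mathbb Q_{\ge0}^J$ of *weights*, where $J$ is a set of $m$ French positions. To obtain a normalized lexicon, we put a distinct French word $f_j$ in each position and set

$$\mathtt t(f_j|w)=w(j)/M.\tag{2}$$

Here $M$ is an integer that exceeds $\sum_jw(j)$ for every word. The remaining mass goes to a French word that does not occur in $\mathbf f$.

### 3.1 Upper Bounds and Poisson Laws

The next lemma adapts the factorization of Della Pietra et al. (1997) to Model 3.

**Lemma 2.** *With Poisson fertilities, PROBABILITY-3 and COUNT-3 take polynomial time, even if each word has its own Poisson law.*

**Proof.** Let $\mathtt n(\phi|e_i)=c_i\lambda_i^\phi/\phi!$. Put $w_{j0}=\mathtt t(f_j|e_0)$ and $w_{ji}=\lambda_i\mathtt t(f_j|e_i)\mathtt d(j|i,m,l)$ for $i\ge1$. Then

$$P(\mathbf f,\mathbf a|\mathbf e)=\mathtt n_0(\phi_0)\,c_1\cdots c_l\prod_jw_{j,a_j}.$$

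The total probability of the alignments with $\phi_0=k$ and $\phi_i=\phi$ is therefore $\mathtt n_0(k)c_1\cdots c_l$ times the coefficient of $X^kY^\phi$ in

$$\prod_j\Big(w_{j0}X+w_{ji}Y+\sum_{i'\ne0,i}w_{ji'}\Big).$$

Expanding this bivariate polynomial gives $P(\mathbf f|\mathbf e)$ and all fertility posteriors. To restrict the sum to $a_j=i$, set $w_{ji'}=0$ for $i'\ne i$. Every count is a linear combination of these fertility and link posteriors. ∎

**Lemma 3.** *For every law and every $k\in\{3,4,5\}$, T-DECODING-$k$ is in $\mathbf{NP}^{\mathbf{PP}}$ and E-DECODING-$k$ is in $\mathbf{FP}^{\mathbf{NP}^{\mathbf{PP}}}$. For Model 3 with a Poisson law, they are in $\mathbf{NP}$ and $\mathbf{FP}^{\mathbf{NP}}$.*

**Proof.** Each number $P(\mathbf e)P(\mathbf f,\mathbf a|\mathbf e)$ is a product of polynomially many factors, drawn from a list of rationals computable in polynomial time from the instance. These numbers therefore have a computable common denominator of polynomial length. After multiplication by it, the score (1) is a #P function of the instance and $\mathbf e$.

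So we can decide in $\mathbf{NP}^{\mathbf{PP}}$ whether some sentence with a given prefix reaches a given score. Binary search finds the optimum, and prefix search finds a sentence that attains it. In the Poisson case, Lemma 2 replaces the PP oracle. ∎

**Lemma 4.** *For every Poisson law, T-DECODING-3 is NP-hard and E-DECODING-3 is $\mathbf{FP}^{\mathbf{NP}}$-hard.*

**Proof.** Take a VERTEXCOVER instance with weights $b_v$ of total $W\ge2$, and put $\delta=W^{-2}$. Create a position for each vertex and each edge. Each vertex $v$ has two words:

- $\mathrm{out}_v$ has weight $1$ at $v$.
- $\mathrm{in}_v$ has weight $2^{-\deg v}(1-\delta b_v)$ at $v$, and weight $1$ at each incident edge.

All other weights are zero. Use (2) and uniform distortion, and let the length bound be the number of vertices.

A sentence of positive score has exactly one word for each vertex, and its score is proportional to $\prod_j\sum_iw_i(j)$. Let $S$ be its set of "in" vertices, and distribute the factors $2^{-\deg v}$ over the edges. An edge with $k$ ends in $S$ then contributes $k2^{-k}$, which is $0$ for $k=0$ and $1/2$ otherwise. So the score vanishes unless $S$ is a cover, and on covers it is proportional to $\prod_{v\in S}(1-\delta b_v)$.

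If $S$ has weight $b$, this product lies in $[1-\delta b,\;1-\delta b+\delta/2]$. Lighter covers therefore score strictly higher, and the product is at least $1-\delta b'$, for an integer $b'$, exactly when $b\le b'$. ∎

### 3.2 Circuits as Products of Linear Factors

We work with commuting variables $x_j$ subject to $x_j^2=0$. Write $x^S=\prod_{j\in S}x_j$, and write $[x^S]G$ for the coefficient of $x^S$ in $G$. Define

$$G^\sharp(z)=\sum_S\big([x^S]G\big)z^{|S|}.$$

The map $G\mapsto G^\sharp$ is linear. It is multiplicative on factors that involve disjoint sets of variables.

**Lemma 5.** *Every $G$ with rational coefficients and constant term $1$ is a product of factors $1+B$, where each $B$ is a rational linear form in the variables of $G$.*

**Proof.** Elements without a constant term are nilpotent, so the series for $\log$ and $\exp$ are finite. Write $\log G=\sum_{T\ne\emptyset}c_Tx^T$. It suffices to factor each $\exp(c_Tx^T)$. We use the averaging over signs that underlies the permanent formula of Glynn (2010).

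Let $d=|T|$. For each $\sigma\in\{\pm1\}^T$ with $\prod_j\sigma_j=1$, put $B_\sigma=\sum_{j\in T}\sigma_jb_jx_j$, with rationals $b_j$ to be chosen. Then

$$B_\sigma^k=k!\sum_{S\subseteq T,\,|S|=k}\sigma^Sb^Sx^S.$$

The sum $\sum_\sigma\sigma^S$ is $0$ for $\emptyset\ne S\ne T$, and is $2^{d-1}$ for $S=T$. Hence

$$\sum_\sigma\log(1+B_\sigma)=(-2)^{d-1}(d-1)!\,b^Tx^T.$$

Set all but one of the $b_j$ to $1$, and choose the last so that the right side equals $c_Tx^T$. ∎

**Lemma 6.** *From a circuit $C$ one can compute in polynomial time a set $V$ containing the pairs $(t,b)$ for $1\le t\le p$ and $b\in\{0,1\}$, rational linear forms $B_i=\sum_{j\in V}B_{ji}x_j$ for $1\le i\le q$, and positive integers $D,E$, such that $D\le q$, $D+p\le|V|$, and for every $y$,*

$$\Big(\prod_{i=1}^q(1+\xi B_i)\prod_{t=1}^p(1+\eta x_{t,y_t})\Big)^{\!\sharp}=(1+\eta z)^p+2^E\xi^D\eta^pz^{D+p}N(y)\tag{3}$$

*as polynomials in $\xi,\eta,z$.*

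**Proof.** We may assume that gates have fan-in at most two. We may also assume that every input and gate $o$ has a path to the output, by conjoining the output with $o\vee\neg o$.

As in the Holant framework (Valiant, 2008), we view $C$ as a network whose wires carry bits and whose vertices each allow certain assignments to their wires. Gates become vertices, and fan-out is implemented by copy vertices of degree three. Each bit of $y'$ comes from a degree-one vertex that allows both values. The output enters a degree-one vertex that allows only $1$.

Each $y_t$ is carried by an *input wire*, which has only one end. All other wires are *internal*. The vertices have degree at most three and are connected by the internal wires. When the input wires carry $y$, exactly $N(y)$ assignments to the internal wires are allowed at every vertex.

Let $E$ be the number of internal wires. We make $E$ even by inserting an identity gate if necessary. The degrees sum to $D=2E+p$.

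Give each internal wire $\omega$ four variables, and put $u_{\omega,b}=x_{\omega,b}-x'_{\omega,b}$ for $b\in\{0,1\}$. Give input wire $t$ three variables $x_{t,0},x_{t,1},x_{t,*}$, and put $u_{t,b}=x_{t,*}-x_{t,b}$. Let $V$ index all these variables, so that $|V|=4E+3p\ge D+p$. Direct expansion gives

$$u_{\omega,b}^\sharp=0,\qquad(u_{\omega,b}u_{\omega,b'})^\sharp=-2z^2\,\mathbf 1[b=b'],\qquad\big(u_{t,b}(1+\eta x_{t,y_t})\big)^\sharp=\eta z^2\,\mathbf 1[b=y_t].\tag{4}$$

For a vertex $v$, define

$$F_v=\sum_{\alpha\text{ allowed at }v}\ \prod_{\text{wires }\omega\text{ at }v}u_{\omega,\alpha(\omega)},$$

where the product includes input wires. This element is homogeneous of degree $\deg v$ and involves at most twelve variables.

Factor each $1+F_v$ by Lemma 5. There are only finitely many vertex types, so this takes polynomial time. Let $B_1,\dots,B_q$ be all the resulting forms, padded with zero forms so that $q\ge D$. The substitution $x_j\mapsto\xi x_j$ gives

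$$\prod_i(1+\xi B_i)=\prod_v(1+\xi^{\deg v}F_v).$$

Expand the right side according to the set $X$ of vertices that contribute their second term. Then multiply by $\prod_t(1+\eta x_{t,y_t})$ and apply $\sharp$. Once an allowed assignment has been chosen at each vertex of $X$, the term factors over the wires, and we can use (4).

- If $X$ is empty, the contribution is $(1+\eta z)^p$.
- If $X$ is nonempty and proper, some internal wire has exactly one end in $X$. The contribution is $0$.
- If $X$ contains every vertex, a term survives exactly when the local assignments agree on all internal wires and agree with $y$. There are $N(y)$ such terms, each equal to $\xi^D(-2z^2)^E(\eta z^2)^p$.

Since $E$ is even and $2E+2p=D+p$, these contributions add up to (3). ∎

### 3.3 Removing the Signs

For a sequence $g$ and a sentence $\mathbf e=w_1\dots w_l$ of weight vectors, define

$$Z(\mathbf e)=\sum_{\mathbf a:J\to\{1,\dots,l\}}\ \prod_ig(\phi_i)\prod_jw_{a_j}(j).$$

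We call each summand the *weight* of its alignment. The *posterior* of a link $a_j=i$ is the fraction of $Z(\mathbf e)$ contributed by alignments containing that link. We call $g$ *geometric* if $g(\phi)=c\lambda^\phi$ for some $c,\lambda>0$.

Our vocabulary will be partitioned into $L$ *slots*. There are $p$ *selector* slots, each with two words labelled $0$ and $1$. Every other slot has one word. The sentence $\mathbf e^y$ lists one word from each slot in a fixed order, taking word $y_t$ from selector $t$.

**Lemma 7.** *Fix a non-geometric sequence $g$ of rationals, computable in time polynomial in $\phi$, with $0\le g(\phi)\le2\,\phi!$ and with $g(\phi)>0$ for some $\phi\ge1$. From a circuit $C$ one can compute in polynomial time a set $J$, a vocabulary of non-negative weight vectors partitioned as above, and rationals $A,A'>0$, such that:*

1. *$Z(\mathbf e^y)=A+A'N(y)$ for every $y$.*
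2. *If $\mathbf e$ has length at most $L$ and is not a rearrangement of any $\mathbf e^y$, then $(L+1)Z(\mathbf e)<\min_yZ(\mathbf e^y)$.*
3. *If $p=1$, then $N(1)$ can be computed in polynomial time from the posterior of one specified link for $\mathbf e^1$.*

**Proof.** Apply Lemma 6. Choose a rational $\varepsilon\ne0$ of polynomial length with $|\varepsilon B_{ji}|\le1$ for all $j,i$. Its sign is specified below.

Each slot will have its own *marker* position in $J$. The construction depends on a large integer $K$, and will have the following two properties.

- (a) Each word has weight $K$ or $K+1$ at the marker of its slot. Its other weights lie in $[0,R]$, where $R\ge1$. The numbers $R$, $L$ and $m=|J|$ are polynomially bounded and independent of $K$.
- (b) Each $\mathbf e^y$ has an alignment of weight at least $(\gamma K)^L$, where the rational $\gamma>0$ depends only on $g$.

These properties imply claim 2. A sentence as in that claim misses some slot, so in any alignment at most $L-1$ positions receive a weight above $R$. Hence

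$$Z(\mathbf e)\le L^m(2\,m!)^LR^m(2K)^{L-1}.$$

By (b), it suffices to take $K>(L+1)(LR)^m(4\,m!/\gamma)^L$, which requires polynomially many bits.

We now construct the vocabulary and prove claim 1 in two cases. Claim 3 is proved afterwards.

**Case 1: $g(s-1)=0<g(s)$ for some $s\ge1$, or $g$ has support $\{0,1\}$.** In the second alternative, put $s=1$. Take $\varepsilon>0$.

Index both the slots and their markers by $V\sqcup I$, where $I$ has one element for each form $B_i$ and one for each selector. Thus $L=|V|+q+p\ge2(D+p)$.

Let $B^y$ be the following $L\times L$ matrix, supported on rows $V$ and columns $I$. The column for $B_i$ holds the coefficients of $\varepsilon B_i$. The column for selector $t$ is the unit vector at $(t,y_t)$. Let $W_0$ be the all-ones matrix plus $K$ times the identity.

The columns of $W_0+B^y$ give the weights of the words of $\mathbf e^y$ on the markers. Each slot also has $s-1$ private positions, where its own words have weight $1$ and all other words have weight $0$. Properties (a) and (b) hold with $R=2$ and $\gamma=g(s)$.

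In an alignment of positive weight for $\mathbf e^y$, each word takes its private positions. If $g(s-1)=0$, each word must also take at least one marker. If the support is $\{0,1\}$, each word takes at most one marker. There are $L$ words and $L$ markers, so in both situations each word takes exactly one. Therefore

$$Z(\mathbf e^y)=g(s)^L\operatorname{perm}(W_0+B^y).$$

Expand the permanent according to the rows $S\subseteq V$ and columns $T\subseteq I$ in which $B^y$ is used, and let $k=|S|=|T|$. Since $S$ and $T$ are disjoint, the complementary submatrix of $W_0$ retains exactly $L-2k$ diagonal entries of $W_0$. Its permanent is thus

$$c_k=\sum_{i=0}^{L-2k}\binom{L-2k}{i}K^i(L-k-i)!.$$

This depends only on $k$, and is positive for $2k\le L$. Moreover,

$$\sum_T\operatorname{perm}(B^y_{S,T})=[x^S]\prod_i(1+\varepsilon B_i)\prod_t(1+x_{t,y_t}).$$

So we obtain $\operatorname{perm}(W_0+B^y)$ from (3) by putting $\xi=\varepsilon$ and $\eta=1$, and replacing each $z^k$ by $c_k$. This gives

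$$Z(\mathbf e^y)=g(s)^L\Big(\sum_{k=0}^p\binom pkc_k+2^E\varepsilon^Dc_{D+p}\,N(y)\Big),$$

which is claim 1.

**Case 2: all other $g$.** The support of $g$ is now downward closed, contains $1$, and differs from $\{0,1\}$. Hence $g(0),g(1),g(2)>0$.

*Units.* The positions will be the markers together with a set $U$. The slots come in pairs, called *units*. The *main* word of a unit has weight $K$ at its own marker and some weight vector $w$ on $U$. The *helper* word has weight $K$ at its own marker and weight $1$ at the main word's marker. All other weights are zero.

In $\mathbf e^y$, the helper must take its own marker, and either word may take the other marker. If the main word takes $\phi$ positions of $U$, the fertility and marker factors of the unit add up to

$$h(\phi)=K^2g(1)g(\phi+1)+Kg(2)g(\phi).$$

Consequently

$$Z(\mathbf e^y)=h(0)^{L/2}\,[x^U]\prod_{\text{units}}H_w,\qquad H_w=\sum_{S\subseteq U}\frac{h(|S|)}{h(0)}\,w^Sx^S,\tag{5}$$

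where $w^S=\prod_{j\in S}w(j)$.

For $k\ge2$, the expression $\Delta_k(K)=K^{-k}\big(h(k)h(0)^{k-1}-h(1)^k\big)$ is a polynomial in $K$. Its constant term is

$$g(2)^k\big(g(k)g(0)^{k-1}-g(1)^k\big).$$

Since $g$ is not geometric, this is nonzero for some $k$. Let $r\ge2$ be least such that $\Delta_r$ is not the zero polynomial. Then $r$ depends only on $g$.

For all $K$ above a constant, $\Delta_r(K)$ is nonzero and has a fixed sign. We take $K$ above this constant as well, and give $\varepsilon$ that sign. With $\lambda=h(1)/h(0)>0$ and $\kappa=K^r\Delta_r(K)/h(0)^r$, we have

$$\frac{h(k)}{h(0)}=\lambda^k\quad(k<r),\qquad\frac{h(r)}{h(0)}=\lambda^r+\kappa,\qquad\kappa\varepsilon>0.$$

If $w$ is supported on a single position $j$, then $H_w=1+\lambda w(j)x_j$. If $w$ is supported on a set $T$ of size $r$, then

$$H_w=(1+\kappa w^Tx^T)\prod_{j\in T}(1+\lambda w(j)x_j).\tag{6}$$

*The vocabulary.* Let $U=V\sqcup U_1\sqcup\dots\sqcup U_q$, with $|U_i|=r-1$. Then $|U|\ge rD+p$. There are three kinds of units.

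- Each $r$-element set $T\subseteq U$ has a unit with weight $1$ on $T$. The one exception is that if $T=\{j\}\cup U_i$ with $j\in V$, the weight at $j$ is $1+\varepsilon B_{ji}$.
- Each $j\in U$ has a unit supported on $\{j\}$. Its weight is chosen so that the weights at $j$ over the first two kinds add up to $R=2\binom{|U|-1}{r-1}+1$. This weight lies in $[1,R]$.
- Each $t$ has a unit whose main slot is selector $t$. On $U$, its word $b$ is the unit vector at $(t,b)$.

Since $r$ is constant, there are polynomially many units, and (a) holds. For (b), send each marker to its own slot, and send each $j\in U$ to its unit of the second kind. This gives $\gamma=\min(g(1),g(2))$.

*The score.* We multiply the polynomials $H_w$ using (6) and the identity

$$(1+ax^S)(1+bx^S)=1+(a+b)x^S\qquad(S\ne\emptyset).$$

Since $(x^{U_i})^2=0$, we also have $\prod_{j\in V}(1+\kappa\varepsilon B_{ji}x_jx^{U_i})=1+\kappa\varepsilon x^{U_i}B_i$. It follows that $\prod H_w=Q\,G_y$, where

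$$Q=\prod_{j\in U}(1+\lambda Rx_j)\prod_{|T|=r}(1+\kappa x^T),\qquad G_y=\prod_i(1+\kappa\varepsilon x^{U_i}B_i)\prod_t(1+\lambda x_{t,y_t}).$$

The polynomial $Q$ is symmetric. Each of its monomials of degree $k$ has coefficient

$$Q_k=\sum_{0\le i\le k/r}\frac{k!}{i!\,(r!)^i\,(k-ri)!}\,\kappa^i(\lambda R)^{k-ri}.$$

We have $Q_k>0$ for $0\le k\le|U|$, even when $\kappa<0$. To see this, observe that $Q$ is the product of the $H_w$ of the first two kinds when the construction is carried out with $\varepsilon=0$. These have constant term $1$ and non-negative coefficients. Those of the second kind already contribute positively to every monomial.

The variables of $U_i$ occur in only one factor of $G_y$. So $G_y^\sharp$ is given by (3) with $\xi=\kappa\varepsilon z^{r-1}$ and $\eta=\lambda$. We obtain $[x^U]QG_y$ by replacing each $z^k$ in $G_y^\sharp$ by $Q_{|U|-k}$. By (5),

$$Z(\mathbf e^y)=h(0)^{L/2}\Big(\sum_{k=0}^p\binom pk\lambda^kQ_{|U|-k}+2^E(\kappa\varepsilon)^D\lambda^pQ_{|U|-rD-p}\,N(y)\Big).$$

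This is claim 1. In both cases, the formulas for $A$ and $A'$ can be evaluated in polynomial time.

**Claim 3.** Let $p=1$ and $y=1$. Consider the link between position $(1,1)$ and the selector word. Its weight $w_*$ is $2$ in Case 1 and $1$ in Case 2.

Lowering this weight by $1$ amounts to taking $\eta=0$ in (3). This changes $Z=Z(\mathbf e^1)$ to a known positive number $Z_0$, namely $g(s)^Lc_0$ in Case 1 and $h(0)^{L/2}Q_{|U|}$ in Case 2.

Since $Z$ is affine in each weight, the posterior of the link is $\pi=w_*(Z-Z_0)/Z$. Hence $Z=Z_0/(1-\pi/w_*)$, and claim 1 gives $N(1)$. ∎

### 3.4 IBM Model 3

**Lemma 8.** *For every non-Poisson law, T-DECODING-3 is $\mathbf{NP}^{\mathbf{PP}}$-hard, E-DECODING-3 is $\mathbf{FP}^{\mathbf{NP}^{\mathbf{PP}}}$-hard, and PROBABILITY-3 and COUNT-3 are #P-hard.*

**Proof.** The sequence $g(\phi)=\phi!\,\mathtt n(\phi)$ is not geometric, so Lemma 7 applies. Use the lexicon (2), the distortion $\mathtt d(j|i,m,l)=1/m$ and the length bound $L$. The probability of an alignment is its weight times $\mu=(Mm)^{-m}$, so $P(\mathbf f|\mathbf e)=\mu Z(\mathbf e)$.

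Rearranging a sentence does not change $Z$. By claims 1 and 2,

$$\max_{\mathbf e}P(\mathbf f|\mathbf e)=\mu\big(A+A'\max_yN(y)\big),\tag{7}$$

and every optimal sentence is a rearrangement of some $\mathbf e^y$ for which $y$ maximizes $N$. The language model contributes a known positive constant. Both decoding statements now follow from Lemma 1.

To count the satisfying assignments of an arbitrary circuit, give it one unused input $y_1$. The count is then $N(1)$. By claim 1, it can be recovered from $P(\mathbf f|\mathbf e^1)$. By claim 3, it can also be recovered from one link posterior. No word is repeated in $\mathbf f$ or in $\mathbf e^1$, so this posterior is a lexicon count. ∎

### 3.5 IBM Models 4 and 5

**Lemma 9.** *For Models 4 and 5, the conclusions of Lemma 8 hold for every fertility law.*

**Proof.** Put $g(0)=\mathtt n(0)$ and $g(\phi)=\rho\,\mathtt n(\phi)$ for $\phi\ge1$. A geometric sequence satisfies $g(0)g(2)=g(1)^2>0$, and this holds for at most one $\rho>0$. Choose $\rho\in\{1,2\}$ so that $g$ is not geometric. Apply Lemma 7, and use the lexicon (2).

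*Model 4.* Let $\beta=1/(6m)$. Take $\mathtt d_{>1}$ uniform on $\{1,\dots,6m\}$, and take $\mathtt d_1$ uniform on $6m/\rho$ integers that include $-m,\dots,m$. A word of fertility $\phi\ge1$ then has distortion factor $\rho\beta^\phi$. So the probability of an alignment is its weight times $\mu=(\beta/M)^m$, and the proof of Lemma 8 applies.

*Model 5.* Normalization prevents the tables from being constant. We put their excess mass on a rank that is never used.

Let $s'\ge1$ be least with $\mathtt n(s')>0$. Append $s'$ copies of a new word $\hat f$ after the $m$ *ordinary* words of $\mathbf f$. Add an English word $\hat e$ with $\mathtt t(\hat f|\hat e)=1$, and let no other word generate $\hat f$. The length bound is $L+1$.

Let $\beta=1/(2(m+s'))$. For ordinary French words, each rank $v<v_{\max}$ has probability $\rho\beta$ under $\mathtt d_1$ and $\beta$ under $\mathtt d_{>1}$. The remaining mass goes to $v_{\max}$. The word $\hat f$ forms its own class, for which both tables put all their mass on rank $1$.

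Consider an alignment of positive probability. Fertilities strictly between $0$ and $s'$ are impossible, so a single copy of $\hat e$ generates all copies of $\hat f$. The first of these must have rank $1$, so all ordinary positions have been filled by then. Thus every ordinary word is placed while the last $s'$ positions are vacant.

No ordinary word can have rank $v_{\max}$, because its English word would then have to take the last position of $\mathbf f$. An English word with $\phi\ge1$ ordinary positions therefore has distortion factor $\rho\beta^\phi$, as in Model 4.

Let $\mathbf e$ contain $k$ copies of $\hat e$, and let $\mathbf e'$ be the result of deleting them. Put $\mu=\mathtt n(s')(\beta/M)^m$. Since $\mathtt n(0)\le1$, we obtain

$$P(\mathbf f|\mathbf e)\le k\,\mu\,Z(\mathbf e').$$

If $\mathbf e=\mathbf e'\hat e$, equality holds alignment by alignment. In particular, $P(\mathbf f|\mathbf e^y\hat e)=\mu Z(\mathbf e^y)$.

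If $k=0$, the score is zero. If $k\ge2$, then $\mathbf e'$ has fewer than $L$ words. Since $k\le L+1$, claim 2 shows that every optimal sentence has $k=1$ and that its $\mathbf e'$ is a rearrangement of some $\mathbf e^y$. By claim 1, this $y$ maximizes $N$, and (7) holds. The rest of the proof of Lemma 8 applies, with $\mathbf e^1\hat e$ in place of $\mathbf e^1$. ∎

Lemmas 2–4, 8 and 9 give our two classifications.

**Theorem 1.** *Fix $k\in\{3,4,5\}$ and a fertility law.*

- *If $k=3$ and the law is Poisson, then T-DECODING-$k$ is $\mathbf{NP}$-complete and E-DECODING-$k$ is $\mathbf{FP}^{\mathbf{NP}}$-complete.*
- *Otherwise, T-DECODING-$k$ is $\mathbf{NP}^{\mathbf{PP}}$-complete and E-DECODING-$k$ is $\mathbf{FP}^{\mathbf{NP}^{\mathbf{PP}}}$-complete.*

*The lower bounds hold with a uniform language model and normalized lexicon and distortion tables.*

**Theorem 2.** *Fix $k\in\{3,4,5\}$ and a fertility law. If $k=3$ and the law is Poisson, then PROBABILITY-$k$ and COUNT-$k$ take polynomial time. Otherwise both are #P-hard.*

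## 4 Discussion

The #P-hardness of decoding left open the possibility that evaluating $P(\mathbf f|\mathbf e)$ was its only difficulty. Theorem 1 excludes this unless $\mathbf P^{\mathbf{PP}}=\mathbf{NP}^{\mathbf{PP}}$. Short of that collapse, even a #P oracle does not yield a polynomial-time exact decoder outside the exceptional case. This is already so when every word has fertility one and all word orders are equally likely.

Theorem 2 answers the question of Udupa and Maji about restricted fertility models, as far as probabilities and EM counts are concerned. Suppose that each word may choose its law from a given nonempty family, and that $\mathbf P\ne\mathbf P^{\#\mathbf P}$. For Model 3, these computations take polynomial time exactly when every law in the family is Poisson. Sufficiency is Lemma 2, and necessity follows by giving all words the same law. For Models 4 and 5, no family works. The hardness applies to the posterior counts themselves, whereas the earlier reductions treated counts weighted by the joint probability.

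Our reductions for Lemmas 8 and 9 depend on very small differences between scores. They concern exact computation, and give no lower bound for finding a translation whose score is close to the optimum.

## 5 Conclusions

We have determined the complexity of exact decoding in IBM Models 3–5 for every fixed fertility law. Model 3 with Poisson fertilities is the one case in which the sum over alignments is easy, and there decoding has the complexity of NP optimization. In every other case, decoding is as hard as maximizing an arbitrary #P function. A corresponding classification of approximate decoding is a natural next problem.
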